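# Lower Bounds for Second-Order Cone and Small-Block Relaxations of Sensor Network Localization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tseng's second-order cone programming (SOCP) relaxation of sensor network localization is smaller, but weaker, than the semidefinite programming (SDP) relaxation of Biswas and Ye. We ask how far it can be improved by adding variables, cones, or small semidefinite blocks. We allow any convex relaxation of the squared distances whose constraints do not depend on the measurements, and ask only that it recover the positions from exact data. Given a bounding box, an SOCP of linear size does so on all trilateration networks. In contrast, we construct planar radio-range networks with $m$ sensors, each having at most four neighbors, on which every such relaxation with finitely many blocks of order below $\sqrt m/9$ fails on an open set of positions where the SDP is exact. On one such network, no SOCP of any size suffices. Moreover, for a distribution of positions on which the SDP is polynomially well conditioned, $N$ blocks of order $k$ succeed with probability at most $N\,\mathrm{poly}(m)\,2^{-\Omega(\sqrt m/k)}$. For radio-range networks of bounded degree, the order $\sqrt m$ is optimal, and the exponent for SOCP is optimal up to a factor $\log m$.

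**Key words.** Sensor network localization, second-order cone program, semidefinite program, exact recovery, extended formulation, equilibrium stress.

## 1 Introduction

Convex relaxation is a standard approach to sensor network localization [4, 22, 25, 26]. We consider the planar problem:

> Sensors $1,\dots,m$ occupy unknown positions in $\Re^2$. Further points $x_{m+1},x_{m+2},\dots$, the anchors, are known. A measurement $d_{ij}$ of the distance between $i$ and $j$ is given for each pair in a set $\mathcal A$ of undirected edges, none joining two anchors. The sensor positions are to be recovered.

The anchors and $\mathcal A$ form the *network*, and $x=(x_1,\dots,x_m)\in\Re^{2m}$ is a *configuration*. The network has *radio range* $r$ at $x$ if the neighbors of each sensor are exactly the other points at distance less than $r$. Let $\ell(x)\in\Re^{\mathcal A}$ have entries $\|x_i-x_j\|^2$.

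The relaxations of Biswas and Ye [4] and of Tseng [25] both have the form

$$\min\ \sum_{(i,j)\in\mathcal A}|y_{ij}-d_{ij}^2|\quad\text{s.t.}\quad (x,y)\in K. \tag{1}$$

Their feasible sets are

$$K_{\rm sdp}=\{(x,\ell(x)+q(E)):E\succeq0\},\qquad K_{\rm socp}=\{(x,y):y\ge\ell(x)\}.$$

Here $E$ is a symmetric $m\times m$ matrix and $q(E)_{ij}=E_{ii}-2E_{ij}+E_{jj}$, where entries with an anchor index are read as zero. In the usual variables, $E=Y-X^TX$ with $X=[x_1\ \cdots\ x_m]$.

Tseng showed that $K_{\rm sdp}\subseteq K_{\rm socp}$, and that the sensors uniquely positioned by the SOCP lie in the convex hull of the anchors. To trade strength against size, he proposed a mixed SDP-SOCP relaxation [25, Section 10]. Later relaxations use many small semidefinite blocks [16, 26]. Can a better choice of cones or small blocks localize everything that the SDP does? We study this question in the following model.

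**Definition 1** *A* relaxation on $U\subseteq\Re^{2m}$ *is a convex set $K$ containing $(x,\ell(x))$ for all $x\in U$. Its* error *at $p\in U$ is*

$$\mathrm{err}_K(p)=\sup\{\|x-p\|:(x,\ell(p))\in K\},$$

*and $K$ is* exact *at $p$ if this is zero. A convex set has* type $(N,k)$ *if it is an affine image of an affine section of a product of $N$ positive semidefinite cones, each of order at most $k$.*

Thus $\mathrm{err}_K(p)$ is the worst error of a solution of (1) when $p$ is the true configuration and the data are exact. An SOCP of size $N$, counting variables and the dimensions of all cones, has type $(O(N),2)$ [3]. The set $K$ may depend arbitrarily on the network and on the prior region $U$, but not on the measurements. The model includes the relaxations of [4, 16, 25, 26]. It excludes cuts chosen after seeing the data, and relaxations such as [20] whose objective uses higher moments of the squared distances.

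We first show that the convex hull restriction can be removed within SOCP. Given a bounding box, an SOCP of linear size is exact on all trilateration networks (Proposition 1). Our main results limit any further improvement. For each $n\ge3$ we construct a radio-range network with $m=44n^2+71n+9$ sensors, each having at most four neighbors, with the following properties.

- Every relaxation of type $(N,k)$ with $k<n$ fails on an open set of configurations at which the SDP is exact. This holds for every $N$, and even if $U$ is an arbitrarily small ball about a nominal configuration (Proposition 4).
- There is a distribution of configurations, all polynomially well conditioned for the SDP, on which every relaxation of type $(N,k)$ has at least inverse polynomial error, except with probability $N\,\mathrm{poly}(m)\,2^{-\Omega(\sqrt m/k)}$ (Proposition 5).

For radio-range networks of bounded degree, Proposition 2 matches the first bound up to a constant factor. For SOCP, it matches the second up to a factor $\log m$ in the exponent.

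The closest earlier work concerns descriptions of a prescribed convex set. Fawzi [10] proved that the $3\times3$ positive semidefinite cone has no SOCP representation, and Averkov [2] that the $n\times n$ cone needs blocks of order $n$. Exponential bounds are known for polyhedral approximations of a spectrahedron [5], for representations of the cut polytope by blocks of fixed order [11], and for approximations of the semidefinite cone by smaller blocks [23]. An exact relaxation need not represent or approximate $K_{\rm sdp}$ (see Section 2), so these results do not by themselves limit recovery. Neither do bounds against all semidefinite formulations [17, 18], since a small SDP solves our instances. Our main step is a planar network on which recovery alone forces the relaxation to contain a description of the semidefinite cone. We then apply Averkov's theorem and a lemma of Razborov [21].

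In what follows, $\mathcal S^n$ and $\mathcal S^n_+$ are the symmetric and the positive semidefinite $n\times n$ matrices, and $\langle A,B\rangle=\mathrm{tr}(AB)$. Norms are Euclidean for vectors and spectral for matrices. Constants in $O(\cdot)$ are absolute. For $0<\eta\le1$, the unit sphere of $\Re^k$ has an $\eta$-net with at most $(3/\eta)^k$ points.

## 2 An Illustrative Example

Take one sensor at $p=(1,1)$, joined to anchors at $(0,0)$, $(1,0)$, $(0,1)$. Then $\ell(p)=(2,1,1)$. The SOCP relaxation is not exact, since it also accepts $x=(0,0)$. The SDP relaxation is exact because of the identity

$$-\|x\|^2+\|x-(1,0)\|^2+\|x-(0,1)\|^2=\|x-p\|^2,$$

which yields $-y_1+y_2+y_3\ge\|x-p\|^2$ on $K_{\rm sdp}$. The negative weight prevents the same deduction from $y\ge\ell(x)$.

Now write $x=(\alpha,\beta)$, introduce a free variable $t$, and impose only

$$y=(t,\ t-2\alpha+1,\ t-2\beta+1).$$

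This relaxation is exact at every configuration, although it places no restriction on $y$. We make two observations.

- Extra variables can repair the SOCP relaxation without any large cone.
- An exact relaxation need not satisfy the inequalities that make the SDP exact. A lower bound requires a network on which it must.

## 3 Stresses and the SDP Relaxation

Let $R(x)$ be the Jacobian of $\ell$. For a displacement $u\in\Re^{2m}$, taken to be zero at the anchors,

$$\ell(x+u)=\ell(x)+R(x)u+q_u,\qquad (q_u)_{ij}=\|u_i-u_j\|^2. \tag{2}$$

By averaging, every relaxation $K$ on $U$ satisfies

$$x\pm u\in U\quad\Longrightarrow\quad(x,\ell(x)+q_u)\in K. \tag{3}$$

For weights $\omega\in\Re^{\mathcal A}$, define $L_\omega\in\mathcal S^m$ by

$$f^TL_\omega f=\sum_{(i,j)\in\mathcal A}\omega_{ij}(f_i-f_j)^2,$$

with $f$ zero at the anchors. Then $\omega^Tq(E)=\langle L_\omega,E\rangle$, and $\omega^Tq_u$ is the sum of this form over the two coordinates of $u$.

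We call $\omega$ a *stress* at $p$ if $R(p)^T\omega=0$, that is, if $\sum_j\omega_{ij}(p_j-p_i)=0$ at every sensor $i$. We call $p$ *$\kappa$-stable* if it has a stress with $L_\omega\succeq I$ and $\|\omega\|_\infty\le\kappa$. This quantifies the strong localizability of So and Ye [22]. The next lemma is the standard energy argument [8, 22].

**Lemma 1** *Let $p$ be $\kappa$-stable and let $\delta=\sum_{(i,j)\in\mathcal A}|d_{ij}^2-\ell_{ij}(p)|$. Every solution of (1) with $K=K_{\rm sdp}$ satisfies $\|x-p\|^2\le2\kappa\delta$. In particular, $K_{\rm sdp}$ is exact at $p$.*

**Proof.** For $y=\ell(x)+q(E)$ with $E\succeq0$, (2) gives

$$\omega^T(y-\ell(p))=\omega^Tq_{x-p}+\langle L_\omega,E\rangle\ge\|x-p\|^2. \tag{4}$$

Since $(p,\ell(p))$ is feasible with objective value $\delta$, a solution has $\|y-\ell(p)\|_1\le2\delta$. ∎

## 4 Stronger SOCP Relaxations

A configuration is *trilaterable* if the sensors can be ordered so that each has three non-collinear neighbors among the anchors and the earlier sensors [9]. The SDP is known to be exact on trilateration networks [27]. We obtain the same conclusion with second-order cones by multiplying a cone constraint by a linear inequality, a device of Sturm and Zhang [24].

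**Proposition 1** *For every network and every $\rho>0$, there is a relaxation $K\subseteq K_{\rm socp}$ on $U=[-\rho,\rho]^{2m}$, given by an SOCP of size $O(m+|\mathcal A|)$, that is exact at every trilaterable $p\in U$.*

**Proof.** Let $\mathcal C=\{(s,t,v)\in\Re\times\Re\times\Re^2:s,t\ge0,\ st\ge\|v\|^2\}$. Keep the constraints of $K_{\rm socp}$. For each sensor $i$, introduce $t_i$ and require $h_i=(1,t_i,x_i)\in\mathcal C$. For an edge between an anchor $i$ and a sensor $j$, require

$$y_{ij}=\|x_i\|^2-2x_i^Tx_j+t_j. \tag{5}$$

For each ordered pair $(i,j)$ of neighboring sensors and each $r\in\{1,2\}$, introduce $h_{ijr}=((x_j)_r,t_{ijr},v_{ijr})$, and require

$$\rho h_i\pm h_{ijr}\in\mathcal C,\qquad y_{ij}=t_i+t_j-2(v_{ij1})_1-2(v_{ij2})_2 .$$

The choice $t_i=\|x_i\|^2$, $h_{ijr}=(x_j)_rh_i$ shows that this is a relaxation on $U$.

Take a feasible point with $y=\ell(p)$. Call sensor $i$ *settled* if $x_i=p_i$ and $t_i=\|p_i\|^2$. In that case $h_i$ spans an extreme ray of $\mathcal C$. The vectors $\rho h_i\pm h_{ijr}$ lie in $\mathcal C$ and sum to $2\rho h_i$, so $h_{ijr}$ is a multiple of $h_i$. Comparing first entries gives $h_{ijr}=(x_j)_rh_i$. Hence (5) also holds when $i$ is a settled sensor.

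Three equations (5) with non-collinear $x_i$ determine $(x_j,t_j)$, and $(p_j,\|p_j\|^2)$ solves them. By induction along the ordering, every sensor is settled. ∎

To reach all $\kappa$-stable configurations, we can use a tree decomposition. Part (a) below is the known chordal conversion [16]. Part (b) uses cone constraints of the kind introduced by Kim and Kojima [15].

**Proposition 2** *Suppose that the graph induced on the sensors has treewidth $w$.*

**(a)** *$K_{\rm sdp}$ has type $(m,w+3)$.*

**(b)** *For each $\kappa\ge1$ there is a relaxation on $\Re^{2m}$, given by an SOCP of size $m(2\kappa|\mathcal A|)^{O(w+1)}$, that satisfies the conclusion of Lemma 1 at every $\kappa$-stable configuration.*

**Proof.** Fix a tree decomposition with at most $m$ bags, each of size at most $w+1$. We use two standard facts. A partial matrix that is specified and positive semidefinite on each bag has a positive semidefinite completion [14]. A positive semidefinite matrix whose nonzero entries all lie within bags is a sum of positive semidefinite matrices, each supported on one bag [1].

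(a) Keep the variables $Y_{ij}$ with $i,j$ in a common bag. By the first fact, it suffices to impose $E_B=Y_B-X_B^TX_B\succeq0$ for each bag $B$. This is a linear matrix inequality of order $|B|+2$.

(b) Let $\eta=1/(8\kappa|\mathcal A|)$. Replace $E_B\succeq0$ by the cone constraints $\|X_Bv\|^2\le v^TY_Bv$, where $v$ ranges over the coordinate vectors and an $\eta$-net of the unit sphere of $\Re^B$. Then $E_{ii}\ge0$ and $\lambda_{\min}(E_B)\ge-2\eta\|E_B\|$.

Let $\omega$ certify that $p$ is $\kappa$-stable. Then $w<m\le\mathrm{tr}\,L_\omega\le1/(4\eta)$. Hence

$$\mathrm{tr}\,E\ge\mathrm{tr}\,E_B\ge(1-2\eta w)\|E_B\|\ge\|E_B\|/2,$$

so that $\lambda_{\min}(E_B)\ge-4\eta\,\mathrm{tr}\,E$. Decomposing $L_\omega-I$ by the second fact gives

$$\langle L_\omega,E\rangle\ge(1-4\eta\,\mathrm{tr}\,L_\omega)\,\mathrm{tr}\,E\ge0 .$$

Thus (4) remains valid. ∎

If a network has a radio range and each sensor has at most $\Delta$ neighbors, the separator theorem of [19] gives $w=O(\sqrt{\Delta m})$. For bounded $\Delta$, therefore, blocks of order $O(\sqrt m)$ reproduce the SDP, and an SOCP of size $(\kappa m)^{O(\sqrt m)}$ is exact at all $\kappa$-stable configurations. The rest of the paper shows that little more is possible.

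## 5 Exactness and the Stress Inequality

When the stress at $p$ is unique up to scale, it is the only possible normal to a hyperplane supporting $\ell(U)$ at $\ell(p)$. This viewpoint is used by Gortler and Thurston [12]. We show that if some sensor has three neighbors and none is an anchor, then an exact relaxation must respect this hyperplane.

Let $M\ge\max\{4,|\mathcal A|\}$. Call $p$ *$M$-regular* if $U$ contains the closed ball of radius $1/M$ about $p$, $\|R(p)\|\le M$, and $p$ has a stress $\omega$ with

$$\|\omega\|=1,\qquad L_\omega\succeq I/M,\qquad \|R(p)^T\lambda\|\ge\|\lambda\|/M\quad\forall\lambda\perp\omega .$$

Such a configuration is $M$-stable.

**Lemma 2** *Suppose that some sensor has exactly three neighbors, all of them sensors. Let $p$ be $M$-regular with stress $\omega$, and let $K$ be a relaxation on $U$. If some $(x^-,y^-)\in K$ satisfies*

$$\|y^--\ell(p)\|\le M,\qquad\omega^T(y^--\ell(p))\le-1/M, \tag{6}$$

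*then $\mathrm{err}_K(p)\ge M^{-23}$.*

**Proof.** Note that $\|q_u\|\le2\sqrt{|\mathcal A|}\,\|u\|^2\le M\|u\|^2$. Let $\mathcal D=\{y-\ell(p):(x,y)\in K\}$.

We first show that $\mathcal D$ contains the open ball of radius $M^{-15}$ about zero. Since $\mathcal D$ is convex, it suffices to find, for each unit vector $\lambda$, some $v\in\mathcal D$ with $\lambda^Tv\ge M^{-15}$. Write $\lambda=t\omega+\lambda'$ with $\lambda'\perp\omega$.

Suppose $\|\lambda'\|\le M^{-5}$, so that $|t|\ge1/2$. Take any $u$ with $\|u\|=1/M$. Then $v^+=\ell(p+u)-\ell(p)$ satisfies $\|v^+\|\le M$ and $\omega^Tv^+\ge M^{-3}$. According to the sign of $t$, either $v=v^+$ or $v=y^--\ell(p)$ gives

$$\lambda^Tv\ge M^{-3}/2-M^{-4}\ge M^{-4}.$$

Suppose instead that $\|\lambda'\|>M^{-5}$, so that $\|R(p)^T\lambda\|\ge M^{-6}$. Take $u$ of length $M^{-8}$ in the direction of $R(p)^T\lambda$. By (2), $v=\ell(p+u)-\ell(p)$ gives $\lambda^Tv\ge M^{-14}-M^{-15}\ge M^{-15}$.

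Next we find two points of $K$ with the same $y$. Let $c$ be the sensor in the hypothesis. For each neighbor $j$ of $c$, let $u^{j\pm}$ displace $c$ by $(M^{-2},0)$ and $j$ by $(\pm M^{-2},0)$, leaving the other sensors fixed. The vectors $q_{u^{j+}}$ and $q_{u^{j-}}$ differ only on the edge $(c,j)$, where they differ by $4M^{-4}$. Let $\bar q$ be the mean of these six vectors, so that $\|\bar q\|\le1$. By (3) and convexity,

$$(x,\ell(x)+\bar q+v)\in K$$

whenever $\|x-p\|\le M^{-6}$, $v$ is supported on the edges at $c$, and $\|v\|_\infty\le\frac23M^{-4}$.

Obtain $p'$ from $p$ by moving $c$ a distance $M^{-6}$. Then $\ell(p)-\ell(p')$ is supported on the edges at $c$ and has norm at most $2M^{-5}\le\frac23M^{-4}$. Hence $K$ contains both $(p,\ell(p)+\bar q)$ and $(p',\ell(p)+\bar q)$.

Finally, let $\theta=M^{-16}$. By the first part, $K$ contains a point $(x,\ell(p)-\theta\bar q)$. Combine it with each of the two points just found, using weights $1/(1+\theta)$ and $\theta/(1+\theta)$. This gives two points of $K$ with $y=\ell(p)$ whose configurations are at least $M^{-22}/2$ apart. One of them is at least $M^{-23}$ from $p$. ∎

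## 6 A Network of Rods and Links

We need a network whose stress is unique but depends very sensitively on the configuration. Fix $n\ge3$. In the nominal configuration $p^0$, all sensors lie at integer points.

**Sensors.** A *rod* with center $(a,b)$ consists of the nine sensors $(a,b+h)$, $h=-4,\dots,4$. We use

- *primary* rods $(s,t)$ with centers $(4s,10t)$, for $0\le s\le n$, $0\le t\le2n$;
- *secondary* rods $(s,t)$ with centers $(4s+2,10t+5)$, for $-1\le s\le n$, $0\le t<2n$;
- single sensors, called *links*, at $(4s+1,5j+2)$ and $(4s-1,5j+3)$, for $0\le s\le n$, $0\le j<4n$.

Two sensors are neighbors when their nominal distance is 1. There are $m=44n^2+71n+9$ sensors, so $6n<\sqrt m<9n$.

```
10   o       o
 9   o   o   o
 8   o   o-*-o
 7   o-*-o   o
 6   o   o   o
 5       o
 4   o   o   o
 3   o   o-*-o
 2   o-*-o   o
 1   o   o   o
 0   o       o
```

Figure 1: A secondary rod (middle), its four links (∗), and parts of four primary rods. Anchors are omitted.

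Let $J(s)=\{s,s+1\}\cap\{0,\dots,n\}$. For each $s'\in J(s)$, the secondary rod $(s,t)$ has an upper link to the primary rod $(s',t+1)$ and a lower link to the primary rod $(s',t)$. Give the upper links the sign $\chi=1$ and the lower links the sign $\chi=(-1)^s$.

The positive links connect all the rods. Indeed, each primary column is connected through the adjacent secondary column with $s$ even, and the upper links join all secondary rods to the primary columns beside them. Choose a spanning tree of the rods made of positive links, and call these the *tree links*.

**Anchors.** Each anchor is joined to one sensor, and we specify its offset from the nominal position of that sensor.

- Each end of a rod has anchors at offsets $(\frac12,0)$ and $(\frac12,\pm\frac12)$, with $+$ at the top and $-$ at the bottom.
- Each other rod sensor that is not adjacent to a link has an anchor at offset $(-\frac12,0)$.
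- Each link has an anchor at offset $(0,\frac12)$. Each non-tree link has a second anchor at offset $(0.02,0.49)$.

Non-tree links have four neighbors, and all other sensors have three. A rod sensor adjacent to a link has only sensors as neighbors, as Lemma 2 requires.

**Lemma 3** *Let $\|p-p^0\|\le0.01$.*

**(a)** *The network has radio range $1.05$ at $p$, and $|\mathcal A|=2m+1$.*

**(b)** *Let $\omega$ be a stress at $p$ with $|\omega_{ij}|\ge1$ on every edge between sensors. Then*

$$\|\lambda\|\le O(m^{3/2}\|\omega\|_\infty)\,\|R(p)^T\lambda\|\qquad\forall\lambda\perp\omega .$$

**Proof.** (a) Apart from the second anchors of links, each anchor is the midpoint of a unit lattice segment or the center of a unit lattice square. In either case its own sensor is the only occupied vertex, so all other sensors are at nominal distance at least $\sqrt5/2$. The second anchor of a link is within $0.023$ of the first. Hence, at $p^0$, edges have length at most 1 and non-edges have length at least $1.09$. This gives the radio range at $p$.

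If there are $h$ non-tree links, the sensor degrees sum to $3m+h$, and $m-1+h$ edges join two sensors. Subtracting gives $|\mathcal A|=2m+1$.

(b) Let $\rho=\|R(p)^T\lambda\|$. A sensor $i$ of degree three has two edges that are perpendicular at $p^0$ and have length at least $\frac12$. So the map $(\lambda_{ij})_j\mapsto\sum_j\lambda_{ij}(p_j-p_i)$ from $\Re^3$ to $\Re^2$ has both singular values bounded below by an absolute constant. Its kernel is spanned by $(\omega_{ij})_j$. Thus there is a scalar $t_i$ with $\lambda_{ij}=t_i\omega_{ij}+O(\rho)$ on the three edges at $i$.

If two such sensors $i,j$ are neighbors, then $|\omega_{ij}|\ge1$ gives $t_i-t_j=O(\rho)$. The sensors of degree three induce a connected graph. Hence, for a single scalar $t$, the entries of $\lambda-t\omega$ on all their edges are $O(m\|\omega\|_\infty\rho)$.

Only the anchor edges of non-tree links remain. The two anchors of such a link are a fixed distance apart, on a line at distance $1/\sqrt5$ from its nominal position. Their edge vectors are therefore uniformly independent. Since $\|R(p)^T(\lambda-t\omega)\|=\rho$, the same bound holds on these edges. Finally, $\|\lambda\|\le\|\lambda-t\omega\|$ because $\lambda\perp\omega$. ∎

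Next we define the quadratic forms that this network will carry. Let $\xi=(z,w)$ assign a number $z_{st}$ to each primary rod and a number $w_{st}$ to each secondary rod. Put

$$P(\xi)=\sum_{s=-1}^n\ \sum_{t=0}^{2n-1}\ \sum_{s'\in J(s)}\big(w_{st}-z_{s',t+1}-(-1)^sz_{s't}\big)^2+\sum_{i=1}^nz_{i,2i}^2 .$$

The product $z_{s',t+1}z_{s't}$ occurs for $s=s'-1$ and for $s=s'$, with opposite signs, and so cancels. Writing $\xi_{c-}$ and $\xi_{c+}$ for the values on the rods to the left and right of a link $c$, we obtain

$$P(\xi)=-2\sum_c\chi_c\,\xi_{c-}\xi_{c+}+\text{a diagonal form}. \tag{7}$$

Positive semidefinite forms with a planar pattern can have large kernels, as Colin de Verdière showed [7]. We need the further property that diagonal forms on the kernel of $P$ reproduce every form in $n$ variables, with polynomial bounds. For $Q\in\mathcal S^n$, define the diagonal form

$$D_Q(\xi)=\sum_{i=1}^n\Big(\sum_{j=1}^nQ_{ij}\Big)z_{i0}^2-\sum_{1\le j<i\le n}Q_{ij}\,z_{i,2j}^2 .$$

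**Lemma 4** **(a)** *There is a linear map $\zeta\mapsto\xi(\zeta)$ on $\Re^n$ such that $\|\xi(\zeta)\|_\infty\le4n\|\zeta\|_\infty$, $P(\xi(\zeta))=0$, and $D_Q(\xi(\zeta))=\zeta^TQ\zeta$ for all $Q\in\mathcal S^n$.*

**(b)** *Let $Q\succeq0$ with $|Q_{ij}|\le1$, let $\mu>0$, and let $\eta=\mu/(16n^8)$. Then*

$$F(\xi)\stackrel{\rm def}{=}P(\xi)+\eta\big(D_Q(\xi)+2\mu\|\xi\|^2\big)\ge\eta\mu\|\xi\|^2\qquad\forall\xi .$$

**Proof.** Write $\delta_{st}=z_{s+1,t}-z_{st}$. For $0\le s<n$, the two expressions squared in $P$ that contain $w_{st}$ differ by

$$\delta_{s,t+1}+(-1)^s\delta_{st}. \tag{8}$$

(a) Put $\zeta_0=0$ and define

$$z_{s,2j}=\zeta_s-\zeta_j,\qquad z_{s,2j+1}=-\sum_{h=0}^{s-1}(-1)^h(\zeta_{h+1}-\zeta_h).$$

Then (8) vanishes, so $w_{st}=z_{s',t+1}+(-1)^sz_{s't}$ does not depend on the choice of $s'\in J(s)$. Since also $z_{i,2i}=0$, we have $P(\xi(\zeta))=0$. The norm bound is immediate. Substituting $z_{i0}=\zeta_i$ and $z_{i,2j}=\zeta_i-\zeta_j$ in $D_Q$ gives $\zeta^TQ\zeta$.

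(b) Let $\rho=\sqrt{P(\xi)}$ and $\zeta_i=z_{i0}$ for $1\le i\le n$. The quantity (8) is at most $2\rho$ in absolute value, so $|\delta_{s,t+2}-\delta_{st}|\le4\rho$. Hence $|\delta_{s,2j}-\delta_{s0}|\le4n\rho$. Summing over $j\le s<i$ and using $|z_{j,2j}|\le\rho$ gives

$$|z_{i,2j}-(\zeta_i-\zeta_j)|\le5n^2\rho\qquad(1\le j<i\le n).$$

Thus $z_{i,2j}^2$ and $(\zeta_i-\zeta_j)^2$ differ by at most $15n^2\rho\|\xi\|$. It follows that

$$D_Q(\xi)\ge\zeta^TQ\zeta-8n^4\rho\|\xi\|\ge-\mu\|\xi\|^2-\rho^2/\eta ,$$

which is the claim. ∎

## 7 Lower Bounds on Block Order and Size

Throughout this section the network is that of Section 6, and $U$ is the open ball of radius $\tau\in(0,0.01]$ about $p^0$. We first show that each positive semidefinite $Q$ can be written, to any accuracy, into the unique stress of a configuration in $U$. A relaxation that recovers this configuration must then nearly satisfy the inequality $\langle Q,V\rangle\ge0$.

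**Proposition 3** *There is an absolute constant $C$ with the following property. Each relaxation $K$ on $U$ of type $(N,k)$ determines a bounded set $\mathcal V_K\subseteq\mathcal S^n$ such that:*

**(a)** *$\mathcal V_K$ has type $(N+n(n+1),k)$ and contains $\zeta\zeta^T$ for all $\zeta\in[-1,1]^n$.*

**(b)** *Let $Q\succeq0$ with $|Q_{ij}|\le1$, let $0<\epsilon\le1$, and put $\kappa=(m/(\tau\epsilon))^C$. There is a nonempty open set $\mathcal O(Q,\epsilon)\subseteq U$ of $\kappa$-stable configurations, independent of $K$, such that*

$$\langle Q,V\rangle\le-\epsilon\ \text{ for some }V\in\mathcal V_K\quad\Longrightarrow\quad\mathrm{err}_K(p)>1/\kappa\quad\forall p\in\mathcal O(Q,\epsilon).$$

**Proof.** (a) Let $\mathcal N\subseteq\Re^m$ be the space of vectors that are constant on each rod. Define an $m\times n$ matrix $S$ by letting $S\zeta\in\mathcal N$ take the values $\xi=\xi(\zeta)$ on the rods and $(\xi_{c-}+\chi_c\xi_{c+})/2$ at each link $c$. Put $\sigma=\tau/m$ and

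$$y(V)=\ell(p^0)+\sigma^2q(SVS^T),\qquad\mathcal V_K=\{V\in\mathcal S^n:|V_{ij}|\le1,\ (p^0,y(V))\in K\}.$$

The bounds on $V$ add $n(n+1)$ blocks of order 1. For $\zeta\in[-1,1]^n$ we have $\|S\zeta\|\le4n\sqrt m<m$. Applying (3) to the horizontal displacement $\sigma S\zeta$ shows that $\zeta\zeta^T\in\mathcal V_K$.

(b) Call a quantity *polynomial* if it is at most a fixed power of $m/(\tau\epsilon)$. Let $\mu=\epsilon/(4m^3)$, and take $\eta$ and $F$ from Lemma 4(b). We construct weights $\omega=T\omega^0+\omega'$, and then a configuration at which they form a stress.

*The weights $\omega^0$.* Put weight 1 on the edges within rods. At each end of a rod, put weight 2 on the edge to the anchor at offset $(\frac12,\pm\frac12)$ and weight $-2$ on the edge to the anchor at offset $(\frac12,0)$. All other weights are zero. Since $2(\frac12,\pm\frac12)-2(\frac12,0)=(0,\pm1)$, this is a stress at $p^0$.

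The two anchor weights cancel in $L_{\omega^0}$, which is therefore the sum of the path Laplacians of the rods. Its kernel is $\mathcal N$, and its nonzero eigenvalues are at least $2-2\cos(\pi/9)>1/10$.

*The weights $\omega'$.* At a link $c$, put weight 2 on the left edge and $2\chi_c$ on the right edge. If $\chi_c=-1$, then $c$ is a non-tree link, and we put weights $-196$ and $200$ on its first and second anchor edges. Since

$$-196\,(0,0.5)+200\,(0.02,0.49)=(4,0),$$

the stress equation holds at every link in $p^0$. For $f\in\mathcal N$ with rod values $\xi$, the edges at $c$ contribute

$$(2f_c-\xi_{c-}-\chi_c\xi_{c+})^2-2\chi_c\xi_{c-}\xi_{c+}+\xi_{c-}^2+(2\chi_c-1)\xi_{c+}^2$$

to $f^TL_{\omega'}f$. By (7), the terms $-2\chi_c\xi_{c-}\xi_{c+}$ are exactly the off-diagonal terms of $F$.

On each rod, consider the two anchor edges at the top and the anchor edge at the center. Their offsets $o_1,o_2,o_3$ are not collinear. So weights $\gamma_1,\gamma_2,\gamma_3$ on these edges can give $\sum\gamma_h$ and $\sum\gamma_ho_h$ any prescribed values. The first sum is their contribution to the diagonal coefficient of the rod, and the second is their total force on it. Choose them so that the diagonal agrees with that of $F$ and the forces from the links are cancelled in total. Give all remaining edges weight zero.

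Then $\|\omega'\|_\infty=O(1)$, both coordinate vectors of $g=R(p^0)^T\omega'$ are orthogonal to $\mathcal N$, and

$$f^TL_{\omega'}f=F(\xi)+\sum_c(2f_c-\xi_{c-}-\chi_c\xi_{c+})^2\qquad\forall f\in\mathcal N. \tag{9}$$

Each rod has at most four links, so

$$\|f\|^2\le12\|\xi\|^2+\sum_c(2f_c-\xi_{c-}-\chi_c\xi_{c+})^2 .$$

By Lemma 4(b), the form (9) is at least $\beta\|f\|^2$, where $\beta=\eta\mu/12$.

*The configuration.* Let $B\ge1$ be an absolute bound on $\|L_{\omega'}\|$, and let $T\ge60B^2/\beta$. For $f=f_0+f_1$ with $f_0\in\mathcal N$ and $f_1\perp\mathcal N$,

$$f^TL_\omega f\ge\beta\|f_0\|^2-2B\|f_0\|\|f_1\|+\Big(\frac T{10}-B\Big)\|f_1\|^2\ge\frac\beta2\|f_0\|^2+\frac T{20}\|f_1\|^2. \tag{10}$$

Hence $L_\omega\succeq(\beta/2)I$. The function $\omega^T\ell(x)$ has a unique minimizer $p^*$, and $\omega$ is a stress at $p^*$.

Let $\Delta=\omega^T(\ell(p^0)-\ell(p^*))$. The gradient of $\omega^T\ell$ at $p^0$ is $g$, which is orthogonal to $\mathcal N$ in each coordinate. So (2) and (10) give

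$$\frac\beta2\|p^*-p^0\|^2\le\Delta\le\max_{h\ge0}\Big(\|g\|h-\frac{Th^2}{20}\Big)=O(m/T).$$

Choose a polynomial $T$ for which $\Delta\le\min\{\beta\tau^2/8,\ \sigma^2\eta\epsilon/4\}$. Then $\|p^*-p^0\|\le\tau/2$. The edges between sensors have weights $T$ or $\pm2$, so Lemma 3(b) applies. Thus $p^*$ is $M$-regular for a polynomial $M$, with stress $\omega/\|\omega\|$.

*The error.* Define $\Gamma\in\mathcal S^n$ by $\zeta^T\Gamma\zeta=\|\xi(\zeta)\|^2$. Then $|\Gamma_{ij}|\le m^2$, so $|\langle\Gamma,V\rangle|\le m^3$ on $\mathcal V_K$. By (9) and Lemma 4(a),

$$S^TL_\omega S=\eta(Q+2\mu\Gamma).$$

If $V\in\mathcal V_K$ and $\langle Q,V\rangle\le-\epsilon$, it follows that

$$\omega^T(y(V)-\ell(p^*))=\Delta+\sigma^2\eta\langle Q+2\mu\Gamma,V\rangle\le-\sigma^2\eta\epsilon/4 .$$

Also $\|y(V)-\ell(p^*)\|$ is polynomial. After enlarging the polynomial $M$, independently of $K$ and $V$, condition (6) holds at $p^*$ with $y^-=y(V)$.

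Since $|\mathcal A|=2m+1$ and the stress is unique up to scale, $R(p^*)$ has full column rank. Every nearby $p$ therefore has a unit stress that depends continuously on $p$. On a small enough open ball $\mathcal O(Q,\epsilon)$ about $p^*$, each $p$ is $2M$-regular, and every $y^-$ satisfying (6) at $p^*$ satisfies it at $p$ with $2M$ in place of $M$. These $y^-$ form a bounded set, so the ball can be chosen independently of $K$ and $V$. Lemma 2 gives $\mathrm{err}_K(p)\ge(2M)^{-23}$. Take $C$ so large that $\kappa>(2M)^{23}$. ∎

We now obtain the bound on block order. Averkov [2, Corollary 6] proved that $\mathcal S^n_+$ does not have type $(N,k)$ for any finite $N$ and any $k<n$. The case $n=3$ is due to Fawzi [10].

**Proposition 4** *Let $K$ be a relaxation on $U$ of type $(N,k)$, with $N$ arbitrary and $k<n$. Then there is a nonempty open subset of $U$ on which $K_{\rm sdp}$ is everywhere exact and $K$ is nowhere exact. This applies whenever $k\le\sqrt m/9$, and it applies to every SOCP relaxation already for $m=618$.*

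**Proof.** Suppose not. By Lemma 1, each set $\mathcal O(Q,\epsilon)$ then contains a point at which $K$ is exact. Proposition 3(b) gives $\langle Q,V\rangle>-\epsilon$ for all $V\in\mathcal V_K$ and all admissible $Q,\epsilon$. Hence $\mathcal V_K\subseteq\mathcal S^n_+$. By Proposition 3(a), the cone generated by $\mathcal V_K$ is $\mathcal S^n_+$.

Homogenize the representation of $\mathcal V_K$ by multiplying its constant terms by a new variable $s\ge0$. For $s>0$ we obtain $s\mathcal V_K$. For $s=0$ we obtain recession directions of the bounded set $\mathcal V_K$, hence only zero. So $\mathcal S^n_+$ has type $(N+n(n+1)+1,k)$, contradicting Averkov's theorem. The last sentence follows from $\sqrt m<9n$ and from the case $n=3$. ∎

The configurations in Proposition 4 depend on $K$ and may be poorly conditioned. For well-conditioned ones a finite SOCP exists, by Proposition 2(b). We show next that it must be exponentially large, even to succeed approximately on a small fraction of instances.

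Let $a,b$ range over the $l$-element subsets of a set of size $4l-1$. For $i=0,1$, let $\mathrm E_i$ denote the average over all pairs with $|a\cap b|=i$. Razborov [21] proved that there are absolute constants $\alpha,\gamma\in(0,1]$ such that

$$\Psi(f)\stackrel{\rm def}{=}\alpha\mathrm E_0f-\mathrm E_1f\le2^{-\gamma l} \tag{11}$$

whenever $f(a,b)$ is the indicator of a product set. Braun et al. [5] used this to bound approximate linear formulations. We pass to semidefinite blocks by rescaling the factors, as in [6], and then discretizing them, an idea discussed in [23].

**Lemma 5** *If $A(a),B(b)\in\mathcal S^k_+$ and $f(a,b)=\langle A(a),B(b)\rangle\le1$ for all $a,b$, then $\Psi(f)\le13k\,2^{-\gamma l/(k+1)}$.*

**Proof.** Let $\eta=3\cdot2^{-\gamma l/(k+1)}$. The claim is trivial if $\eta>1$ or $f=0$. By restricting to the span of the ranges of the $B(b)$, which can only lower the order, we may assume that their convex hull contains a positive definite matrix.

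Let $\bar B$ maximize the determinant over this hull. Applying a congruence to the $B(b)$ and the dual congruence to the $A(a)$, we may assume $\bar B=I$. First-order optimality gives $\mathrm{tr}\,B(b)\le k$. Also $\mathrm{tr}\,A(a)=\langle A(a),\bar B\rangle\le1$.

In a spectral decomposition of each $B(b)$, replace the eigenvectors by nearest points $v$ of a fixed $\eta$-net. This changes $f$ by at most $2k\eta$ and puts it in the form

$$\sum_v\big(v^TA(a)v\big)\,\psi_v(b),\qquad0\le v^TA(a)v\le1,\quad0\le\psi_v(b)\le k .$$

Integrating (11) over the level sets of the two factors bounds $\Psi$ of each summand by $k2^{-\gamma l}$. Therefore

$$\Psi(f)\le4k\eta+(3/\eta)^kk\,2^{-\gamma l}=13k\,2^{-\gamma l/(k+1)}.\qquad∎$$

**Proposition 5** *There are absolute constants $c,C>0$ such that, for every $n\ge3$ and $\tau\in(0,0.01]$, some probability density on $U$ has the following properties. It is concentrated on $(m/\tau)^C$-stable configurations, and every relaxation $K$ on $U$ of type $(N,k)$ satisfies*

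$$\mathrm{Prob}\big[\mathrm{err}_K(p)\le(\tau/m)^C\big]\le N\,m^C\,2^{-c\sqrt m/k}.$$

**Proof.** For small $c$ the inequality is trivial if $n=3$, and we may then take the uniform density on $\mathcal O(0,1)$. Let $n\ge4$, $l=\lfloor n/4\rfloor$, and $\epsilon=\alpha/2$. Let $a,b$ range over the $l$-element subsets of $\{2,\dots,4l\}$, with indicator vectors $1_a,1_b\in\Re^n$. Put

$$Q_a=(1_a-e_1)(1_a-e_1)^T,\qquad\zeta_b=1_b+e_1,$$

where $e_1$ is the first coordinate vector. Draw $a$ uniformly, and then draw $p$ uniformly from $\mathcal O(Q_a,\epsilon)$. Take $C$ so large that $(m/\tau)^C$ is at least the number $\kappa$ of Proposition 3(b).

Fix $K$. We may assume $k\le\sqrt m$, since otherwise the inequality is again trivial. Call $a$ *good* if $\mathrm{err}_K(p)\le1/\kappa$ for some $p\in\mathcal O(Q_a,\epsilon)$. The probability to be bounded is at most the fraction $\pi$ of good sets. For good $a$, Proposition 3(b) shows that $\langle Q_a,V\rangle+\epsilon$ is nonnegative on $\mathcal V_K$.

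We apply the factorization argument of [13]. In the representation of $\mathcal V_K$, replace the product of cones by its smallest face containing the affine section. This face is a product of semidefinite cones of no larger orders, and Slater's condition holds in it. By conic duality, an affine function that is nonnegative on $\mathcal V_K$ equals, on the section, a nonnegative constant plus a sum of inner products of the blocks with positive semidefinite matrices.

Fix a preimage of each $\zeta_b\zeta_b^T$, and count the constant as one more block. For good $a$ and all $b$, we get

$$(|a\cap b|-1)^2+\epsilon=\sum_{i=1}^{N'}\langle A_i(a),B_i(b)\rangle,\qquad N'=N+n(n+1)+1,$$

with positive semidefinite factors of order at most $k$. Put $A_i(a)=0$ when $a$ is not good. Each summand lies in $[0,n^2]$.

The set $a$ is uniform under both $\mathrm E_0$ and $\mathrm E_1$. So $\Psi$ of the sum equals $\pi(\alpha(1+\epsilon)-\epsilon)\ge\pi\alpha/2$. Applying Lemma 5 to each summand gives

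$$\pi\le\frac{26}{\alpha}\,N'n^2k\,2^{-\gamma l/(k+1)}.$$

Since $l\ge n/7\ge\sqrt m/63$ and $k+1\le2k$, the result follows after enlarging $C$. ∎

Take $\tau=0.01$. By Lemma 1, the SDP localizes every configuration of this distribution, with error at most $\mathrm{poly}(m)\sqrt\delta$ under noise. An SOCP relaxation that succeeds with probability $\frac12$ on exact data must have size $2^{\Omega(\sqrt m)}$, while size $2^{O(\sqrt m\log m)}$ suffices by Proposition 2(b). A mixed relaxation with polynomially many blocks needs a block of order $\Omega(\sqrt m/\log m)$.

## 8 Future Directions

Several questions remain. Can the factor $\log m$ between the two exponents be removed? Our networks have a number of anchors proportional to $m$, and the hard configurations occupy a small part of $U$. Does a similar separation hold for uniformly random networks that are too sparse for trilateration? Our bounds also assume that the constraints are fixed before the distances are measured. How many second-order cone cuts are needed if they are generated adaptively? Finally, the SOCP of Proposition 1 has been analyzed only for exact data. Its accuracy under noise and its speed relative to the edge-based SDP of [26] remain to be studied.
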